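# Determining sets for translated absolute moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** P. Hall (1983) proved that a distribution with finite $s$th absolute moment is determined by the numbers ${\bf E}|X-a|^s$, $a\in\mathbb R$, when $s>0$ is not an even integer. We ask which sets $A$ of centres $a$ suffice. For non-integer $s$, and within the class of distributions having finite moments of all orders, we give a necessary and sufficient condition on an arbitrary nonempty $A\subset\mathbb R$. The set fails exactly when $\log{\rm dist}(Z,A)$ is integrable for some random variable $Z$ whose translated logarithmic moments are finite and dominate those of the Cauchy law. In particular, the determining sets for this class are the same for all non-integer orders. The case of nonnegative variables and nonnegative centres is settled as well. If $a_k\uparrow\infty$ and $\log a_k$ is concave in $\log k$, then $\{\pm a_k\}$ is determining on the line if and only if $\sum 1/(ka_k)=\infty$, and $\{a_k\}$ is determining on the half-line if and only if $\sum 1/(k\sqrt{a_k})=\infty$.

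## 1. Introduction

Absolute moments of one fixed order identify a distribution once the centre is allowed to move. If $s>0$ is not an even integer and ${\bf E}|X|^s<\infty$, the function
$$a\longmapsto {\bf E}|X-a|^s,\qquad a\in\mathbb R,\tag{1}$$
determines the law of $X$ (Hall 1983; see also Rudin 1976 and Mattner 1992). The purpose of this paper is to find out how much of the function (1) is needed.

Lin and Hu (2018, Theorems 7 and 8) showed that a sequence of centres is enough when $X\ge0$ and $s$ is not an integer. For example, if $0<s<1$, one may use $0$ and $-a_1,-a_2,\ldots$, where $0<a_k\uparrow\infty$ and $\sum1/a_k=\infty$. The centres $-a_k$ lie outside the support, where (1) is analytic. For a distribution on the whole line, or for centres inside the support, this analyticity is lost. In fact, on the whole line only dense sets of centres work if $s$ is an odd integer, or if only finitely many moments are assumed finite (Remark 1).

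We therefore take $s$ to be a non-integer and work in the class $\mathcal P$ of distributions on $\mathbb R$ with finite moments of all orders. Let $\mathcal P_+$ be the subclass of distributions on $[0,\infty)$. We call $A\subset\mathbb R$ *$s$-determining* for a class if, whenever the laws of $X$ and $Y$ both belong to the class,
$${\bf E}|X-a|^s={\bf E}|Y-a|^s\ \text{ for all }a\in A\quad\Longrightarrow\quad X\stackrel{d}{=}Y.$$

The closest earlier work known to us is Motta (2026), on functions $f$ such that $f$ and $(-\Delta)^\sigma f$ vanish on two given discrete sets. It is relevant because $(-\Delta)^{(s+1)/2}$ formally sends (1) to a multiple of the law of $X$. For $0<\sigma<1$, Motta proves uniqueness when the first set is as dense as $\{\pm c\log k\}$ and the second is dense enough to force rapid decay. For $\sigma>0$, he proves non-uniqueness when the points near $x$ are separated by at least $c\exp(-C|x|^{p})$ with $p<1$. Thus the threshold $\alpha=1$ in the scale $\{\pm(\log k)^\alpha\}$ is essentially his. We obtain an exact criterion for all sets, with no assumption of discreteness, separation or density. Its relation to Krein's condition and to weighted approximation is discussed in Remark 2.

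The results are stated in Section 2. Section 3 contains the lemmas, Section 4 the proofs of the theorems, and Section 5 some remarks.

## 2. Main results

Throughout Sections 2–4, $s>0$ is not an integer and $n=\lfloor s\rfloor$. For $z\in\mathbb C$, $x\in\mathbb R$ and nonempty $A\subset\mathbb R$, put
$$\langle z\rangle=1+|z|,\qquad \rho_A(x)=\min\{1,{\rm dist}(x,A)\}.$$
Call a real random variable $Z$ *admissible* if
$${\bf E}\log\langle Z\rangle<\infty\quad\text{and}\quad {\bf E}\log|Z-t|\ge\tfrac12\log(1+t^2)\ \text{ for all }t\in\mathbb R.\tag{2}$$
A standard Cauchy variable is admissible, with equality for every $t$.

**Theorem 1.** Let $s>0$ be a non-integer and let $A\subset\mathbb R$ be nonempty. The following statements are equivalent.

(a) $A$ is not $s$-determining for $\mathcal P$.

(b) ${\bf E}\log\rho_A(Z)>-\infty$ for some admissible $Z$.

(c) There are two different distributions in $\mathcal P$ with the same integer moments, under each of which $1/\rho_A$ has finite moments of all orders.

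(d) There is a real Schwartz function $v\not\equiv0$ that vanishes on $A$ and satisfies $\int x^kv(x)\,dx=0$ for all integers $k\ge0$.

The next result treats nonnegative variables with nonnegative centres, the range complementary to that of Lin and Hu (2018).

**Theorem 2.** Let $s>0$ be a non-integer. A nonempty set $A\subset[0,\infty)$ is $s$-determining for $\mathcal P_+$ if and only if $A\cup(-\infty,0]$ is $s$-determining for $\mathcal P$.

The smoothness of (1) depends on $s$, but conditions (b)–(d) do not. This gives the following consequence.

**Corollary 1.** If $A\subset\mathbb R$ is $s$-determining for $\mathcal P$ for one non-integer $s>0$, then it is so for every non-integer $s>0$. The same holds for $\mathcal P_+$ and sets $A\subset[0,\infty)$.

We may therefore say simply *determining*. For sequences, condition (b) leads to a series test.

**Theorem 3.** Let $0<a_1<a_2<\cdots$ tend to infinity.

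(a) If $\{\pm a_k\}$ is determining for $\mathcal P$, then $\sum_k 1/(ka_k)=\infty$.

(b) If $\{a_k\}$ is determining for $\mathcal P_+$, then $\sum_k 1/(k\sqrt{a_k})=\infty$.

(c) The converses of (a) and (b) hold if $\log a_k$ is a concave function of $\log k$ for large $k$.

For example, let $a_k=(\log k)(\log\log k)^\alpha$ for large $k$, where $\alpha\ge0$. Then $\{\pm a_k\}$ is determining for $\mathcal P$ if and only if $\alpha\le1$. The same inequality decides whether $\{a_k^2\}$ is determining for $\mathcal P_+$.

So a discrete set can be determining. In the other direction, a set can fail although it omits only a sparse sequence of very short intervals, and Theorem 1 locates the threshold.

**Theorem 4.** For $\beta>0$, the set
$$A_\beta=\mathbb R\setminus\bigcup_{j\ge1}\bigl(2^j-2^{-\beta j^2},\ 2^j+2^{-\beta j^2}\bigr)$$
is determining for $\mathcal P$ if and only if $\beta\ge1/2$.

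## 3. Lemmas

Let $\mathcal M$ be the space of real signed measures $\mu$ with $\int\langle x\rangle^N\,d|\mu|<\infty$ for all $N$. Let $\mathcal M_0$ consist of those which annihilate all polynomials. The normalized positive and negative parts of a nonzero $\mu\in\mathcal M_0$ are two different members of $\mathcal P$.

We write $\hat\mu(t)=\int e^{-itx}d\mu(x)$. For $\mu\in\mathcal M_0$, all derivatives of $\hat\mu$ are bounded, and $\hat\mu$ is *flat* at $0$, that is, it vanishes there with all its derivatives. A function is *rapidly decreasing* if it is $O(\langle z\rangle^{-N})$ for every $N$. Constants $C$ may change from line to line.

Let $\mathbb H$ be the open upper half-plane. For $\zeta\in\mathbb H$, let $T_\zeta$ be a Cauchy variable with location ${\rm Re}\,\zeta$ and scale ${\rm Im}\,\zeta$. Poisson's formula gives
$${\bf E}\log|T_\zeta-w|=\max\{\log|\zeta-w|,\ \log|\bar\zeta-w|\},\qquad w\in\mathbb C.\tag{3}$$

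The first lemma uses an expansion at infinity, as in Hall (1983) and Lin and Hu (2018).

**Lemma 1.** If $\mu\in\mathcal M$ and $\int|x-a|^sd\mu(x)=0$ for an unbounded set of $a$, then $\mu\in\mathcal M_0$.

**Proof.** For an integer $m>s$, we have $|1-y|^s=\sum_{k<m}\binom sk(-y)^k+O(|y|^m)$ uniformly on $\mathbb R$. Taking $y=x/a$ gives
$$|a|^{-s}\int|x-a|^sd\mu(x)=\sum_{k<m}\binom sk(-a)^{-k}\int x^kd\mu(x)+O(|a|^{-m}).$$
No coefficient $\binom sk$ vanishes. A first nonzero moment of $\mu$ would therefore make the left side nonzero for all large $|a|$. ∎

**Lemma 2.** Let $\mu$ be a real signed measure with $\int\langle x\rangle^sd|\mu|<\infty$ whose moments of orders $0,\ldots,n$ vanish. Using the principal branch, define $F_\mu(z)=\int(i(x-z))^sd\mu(x)$ for $z\in\overline{\mathbb H}$. Then
$$F_\mu(z)=\frac1{\Gamma(-s)}\int_0^\infty e^{itz}\,\frac{\hat\mu(t)}{t^{s+1}}\,dt.\tag{4}$$
Moreover, for real $a$,
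$${\rm Re}\,F_\mu(a)=\cos(s\pi/2)\int|x-a|^sd\mu(x),\tag{5}$$
$${\rm Im}\bigl(e^{-is\pi/2}F_\mu(a)\bigr)=-\sin(s\pi)\int_{x<a}(a-x)^sd\mu(x).\tag{6}$$

**Proof.** For $w>0$ we have the classical identity (see Lin and Hu 2018, Lemma 4)
$$\Gamma(-s)w^s=\int_0^\infty\Bigl(e^{-tw}-\sum_{k=0}^n\frac{(-tw)^k}{k!}\Bigr)\frac{dt}{t^{s+1}}.$$
For ${\rm Re}\,w\ge0$, the integrand is bounded by $C\min\{|tw|^n,|tw|^{n+1}\}t^{-s-1}$, whose integral is a constant times $|w|^s$. Hence the identity extends to these $w$ by analyticity and continuity. Put $w=i(x-z)$ and apply Fubini's theorem to obtain (4). Formulas (5) and (6) follow from $(i(x-a))^s=e^{\pm is\pi/2}|x-a|^s$, the sign being that of $x-a$. ∎

Let $\mathcal A$ be the class of functions that are analytic in $\mathbb H$, continuous and rapidly decreasing on $\overline{\mathbb H}$, and uniformly Hölder on $\mathbb R$ with some exponent $\gamma>0$. For $F\in\mathcal A$ and $|x-y|\le1$, the geometric mean of the decay and Hölder bounds gives
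$$|F(x)-F(y)|\le C_N\langle x\rangle^{-N}|x-y|^{\gamma/2}.$$
Hence $z^cF\in\mathcal A$ for every $c\ge1$, where $0\le\arg z\le\pi$.

**Lemma 3.** (a) If $0\ne\mu\in\mathcal M_0$, then $0\not\equiv F_\mu\in\mathcal A$.

(b) Let $v\not\equiv0$ be a real Schwartz function with all moments zero, and put $F_0(z)=\int_0^\infty e^{itz}\hat v(t)\,dt$, so that ${\rm Re}\,F_0=\pi v$ on $\mathbb R$. For every $c>n+3$ there is a nonzero $\mu\in\mathcal M_0$ with $F_\mu(x)=x^cF_0(x)$ on $\mathbb R$.

**Proof.** (a) The function $\hat\mu(t)t^{-s-1}$ is smooth on $[0,\infty)$ and flat at $0$, and all its derivatives are $O(t^{-s-1})$. Repeated integration by parts in (4) gives rapid decrease on $\overline{\mathbb H}$. The bound $|e^{itx}-e^{ity}|\le2|t(x-y)|^\gamma$, with $0<\gamma<\min\{1,s\}$, gives the Hölder condition. Since $\mu$ is real and nonzero, $\hat\mu\not\equiv0$ on $(0,\infty)$, so $F_\mu\not\equiv0$.

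(b) Since $\hat v$ is flat at $0$, the function $F_0$ belongs to $\mathcal A$ and is a Schwartz function on $\mathbb R$. Thus $x^cF_0(x)$ has $n+3$ continuous, rapidly decreasing derivatives. Consequently
$$g(t)=\frac1{2\pi}\int e^{-itx}x^cF_0(x)\,dx$$
is smooth, and $g$ and all its derivatives are $O(|t|^{-n-3})$. By Cauchy's theorem $g=0$ on $(-\infty,0]$, so $g$ is flat at $0$.

For $t\ge0$ put $h(t)=\Gamma(-s)t^{s+1}g(t)$ and $h(-t)=\overline{h(t)}$. Then $h$ is smooth, flat at $0$, and integrable with all its derivatives. Hence $h=\hat f$ for a real, rapidly decreasing function $f$ with all moments zero. By (4) and Fourier inversion, $d\mu=f\,dx$ satisfies $F_\mu(x)=x^cF_0(x)$. It is nonzero because $v\not\equiv0$. ∎

The next two lemmas produce admissible variables.

**Lemma 4.** Let $K\subset\mathbb R$ be a closed set with nonempty interior in $\mathbb R$. Let $V:\mathbb C\to[-\infty,\infty)$ be continuous, and subharmonic on $\mathbb C\setminus K$. Suppose that $V(i)>-\infty$, that $V(z)/\log|z|\to-\infty$ as $z\to\infty$, and that
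$$V\le\gamma\log\rho_A+C\quad\text{on }K\tag{7}$$
for some $\gamma>0$. Then condition (b) of Theorem 1 holds.

**Proof.** Planar Brownian motion started at $i$ hits $K$ almost surely. Let $Z$ be the first point hit.

Suppose $f:\mathbb C\to[-\infty,\infty)$ is continuous, bounded above, and subharmonic off $K$. Then $\max\{f,-m\}$, evaluated along the stopped motion, is a bounded submartingale. Optional stopping, followed by $m\to\infty$, gives $f(i)\le{\bf E}f(Z)$.

Taking $f=V$ shows that $V(Z)$ is integrable. By (7), ${\bf E}\log\rho_A(Z)>-\infty$. Since $V\le C-\log\langle z\rangle$, we also have ${\bf E}\log\langle Z\rangle<\infty$.

For $t\in\mathbb R$ and $\varepsilon>0$, the function $f(z)=\log|z-t|+\varepsilon V(z)$ is bounded above too. Hence
$$\log|i-t|+\varepsilon V(i)\le{\bf E}\log|Z-t|+\varepsilon\,{\bf E}V(Z).$$
Letting $\varepsilon\to0$ proves (2). ∎

The following lemma is the main step. A function that is real on $A$ need not be small near $A$. We modify it so that it continues analytically across the real line, except on a set where it is bounded by a power of $\rho_A$.

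**Lemma 5.** If some $F\in\mathcal A$, $F\not\equiv0$, is real on $A$, then condition (b) of Theorem 1 holds. In particular, (b) holds whenever $A$ is bounded above.

**Proof.** We may assume $|F|\le1$. Write $F=\xi+i\eta$ on $\mathbb R$, and let $\gamma$ be a Hölder exponent of $F$. Since $\eta$ vanishes on $A$, we have $|\eta|\le C\rho_A^\gamma$. Define
$$\eta^*=\max\{-\xi^2,\min\{\eta,\xi^2\}\},\qquad q=\eta^*/\xi,\qquad\theta=\arctan q,$$
with $q=0$ where $\xi=0$. Then $|\theta|\le|q|\le|\xi|$, so $\theta$ is bounded and integrable.

First we check that $\theta$ is uniformly Hölder. Denote values at two real points by the subscripts $1,2$, labelled so that $|\xi_1|\ge|\xi_2|$, and put $\delta=|F_1-F_2|$. If $|\xi_1|\le\sqrt\delta$, then $|q_1-q_2|\le2\sqrt\delta$. Otherwise, the relations
$$\xi_1(q_1-q_2)=\eta_1^*-\eta_2^*+q_2(\xi_2-\xi_1),\qquad|\eta_1^*-\eta_2^*|\le2\delta$$
give $|q_1-q_2|\le3\sqrt\delta$. Thus $\theta$ is uniformly Hölder with exponent $\gamma/2$.

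By the Plemelj–Privalov theorem, the Cauchy integral
$$H(z)=\frac1\pi\int\frac{\theta(t)}{t-z}\,dt$$
extends continuously to $\overline{\mathbb H}$, with ${\rm Im}\,H=\theta$ on $\mathbb R$. It is also bounded. Indeed, with $x={\rm Re}\,z$, the part $|t-x|>1$ is controlled by $\int|\theta|$. On $|t-x|\le1$, write $\theta(t)=\theta(x)+(\theta(t)-\theta(x))$ and use the Hölder bound together with $|\int_{x-1}^{x+1}(t-z)^{-1}dt|\le\pi$.

Let $k\ge0$ be the order of the zero of $F$ at $i$, and put
$$G(z)=F(z)e^{-H(z)}(1+z^2)^{-k},\qquad O=\{x\in\mathbb R:|\eta(x)|>\xi(x)^2\}.$$
Then $G$ is analytic in $\mathbb H$, continuous and rapidly decreasing on $\overline{\mathbb H}$, and $G(i)\ne0$. At a real point outside $O$, either $F=0$ or $\theta=\arctan(\eta/\xi)$. In both cases $G$ is real there. The open set $O$ is nonempty, since otherwise $G$ would extend by reflection to a nonzero entire function tending to zero.

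Let $K=\overline O$. By reflection, $G$ extends analytically to $\mathbb C\setminus K$, and $|G|$ extends continuously to $\mathbb C$. On $K$ we have $\xi^2\le|\eta|\le1$, so
$$|G|^2\le C(\xi^2+\eta^2)\le C|\eta|\le C\rho_A^\gamma.$$
Lemma 4 now applies to $V=\log|G|$.

For the last assertion, if $A\subset(-\infty,r]$, take $F(z)=\exp(-(r-z)^{1/4})$ with $-\pi\le\arg(r-z)\le0$. ∎

**Lemma 6.** If $Z$ is admissible, then $\log|P(i)|\le{\bf E}\log|P(Z)|$ for every complex polynomial $P$.

**Proof.** It suffices to consider $P(z)=z-\zeta$. For real $\zeta$ this is (2). Otherwise, let $T$ be independent of $Z$ and distributed as $T_\zeta$ or $T_{\bar\zeta}$, whichever is defined. By (3), (2) and (3) again,
$${\bf E}\log|Z-\zeta|={\bf E}\log|Z-T|\ge{\bf E}\log|i-T|\ge\log|i-\zeta|.$$
The order of integration may be changed because $\log|Z-T|\le\log\langle Z\rangle+\log\langle T\rangle$. ∎

The last lemma will allow us to replace a measure by a smooth function. For $\nu\in\mathcal M_0$, let $S_\nu(z)=\int(x-z)^{-1}d\nu(x)$, $z\in\mathbb H$. By the Stieltjes inversion formula, $S_\nu\equiv0$ only if $\nu=0$. For any polynomial $P$, the quotient $(P(x)-P(z))/(x-z)$ is a polynomial in $x$, so
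$$P(z)S_\nu(z)=\int\frac{P(x)}{x-z}\,d\nu(x).\tag{8}$$

**Lemma 7.** Let $\nu\in\mathcal M_0$ with $|\nu|(\mathbb R)=1$, and write $\|P\|=\int|P|\,d|\nu|$. There are constants $C_0,L>0$ such that every real polynomial $P$ has the following properties.

(a) $|P(z)|\le\|P\|\exp(C_0\langle z\rangle^2)$ for all $z\in\mathbb C$.

(b) If $x\in\mathbb R$, $|P(x)|>\|P\|/2$ and $0<r\le1$, then $[x-r,x+r]$ contains an interval of length $r/(L\langle x\rangle^4)$ on which $|P|\ge|P(x)|/4$.

**Proof.** By (8), $\|P\|=0$ forces $P=0$. So we may assume $\|P\|=1$.

(a) The function $S_\nu$ is bounded and analytic on ${\rm Im}\,z\ge1$, and is not identically zero. Hence $\varphi(t)=\log^+(1/|S_\nu(t+i)|)$ satisfies $\int\varphi(t)(1+t^2)^{-1}dt<\infty$ (see Koosis 1988, Chapter III). By (8),
$$\log|P(t-i)|=\log|P(t+i)|\le\varphi(t).$$
Let $z+i=x+iy$ with $y\ge1$. Applying (3) to the linear factors of $P(\cdot-i)$ gives
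$$\log|P(z)|\le\frac1\pi\int\frac{y\,\varphi(t)\,dt}{(t-x)^2+y^2}\le\frac{1+2x^2+2y}{\pi}\int\frac{\varphi(t)}{1+t^2}\,dt.$$
This proves (a) on $\overline{\mathbb H}$, and hence everywhere by symmetry.

(b) Let $Q$ be the Taylor polynomial of $P$ at $x$ of order $M$. By (a) and Cauchy's estimates on $|z-x|=2$,
$$|P-Q|\le2^{-M}\exp(9C_0\langle x\rangle^2)\quad\text{on }[x-1,x+1].$$
This is at most $1/8$ for some $M$ with $1\le M\le L_0\langle x\rangle^2$, where $L_0$ depends only on $C_0$.

Let $m$ be the maximum of $|Q|$ on $[x-r,x+r]$, so that $m\ge|P(x)|>1/2$. Markov's inequality gives $|Q'|\le M^2m/r$ on this interval. Hence $|Q|\ge m/2$ on a subinterval of length $r/(2M^2)$. On that subinterval, $|P|\ge|P(x)|/2-1/8\ge|P(x)|/4$. Take $L=2L_0^2$. ∎

## 4. Proofs of main results

**Proof of Theorem 1.** Write $\rho=\rho_A$.

*(a) implies (b).* If $A$ is bounded, use the last assertion of Lemma 5. Otherwise, let $\mu\ne0$ be the difference of two members of $\mathcal P$ whose functions (1) agree on $A$. By Lemma 1, $\mu\in\mathcal M_0$. By Lemma 3(a) and (5), $iF_\mu$ is a nonzero member of $\mathcal A$ that is real on $A$. Lemma 5 gives (b).

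*(b) implies (c).* The variable $U=\log(\langle Z\rangle/\rho(Z))$ is nonnegative and integrable. By de la Vallée Poussin's lemma, there is a continuous increasing function $\psi\ge0$ with $\psi(y)/y\to\infty$ as $y\to\infty$ and ${\bf E}\psi(U)<\infty$. Define
$$p(x)=\exp\bigl(-\psi(\log(\langle x\rangle/\rho(x)))\bigr),$$
with $p=0$ where $\rho=0$. Then $p$ is continuous, and $p(x)\le C_N(\rho(x)/\langle x\rangle)^N$ for every $N$. By Lemma 6, every complex polynomial satisfies
$$|P(i)|\le e^{{\bf E}\psi(U)}\sup_{\mathbb R}|Pp|.$$

The functions $Pp$ belong to $C_0(\mathbb R)$. By the Hahn–Banach and Riesz representation theorems, there is a finite complex measure $\sigma$ with $P(i)=\int Pp\,d\sigma$ for all $P$. The measure $(x-i)p(x)\,d\sigma(x)$ annihilates all polynomials, and it is nonzero because $\int p\,d\sigma=1$. Its real part or its imaginary part is therefore a nonzero $\nu\in\mathcal M_0$ with
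$$\int(\langle x\rangle/\rho(x))^N\,d|\nu|(x)<\infty\quad\text{for all }N.\tag{9}$$
The normalized positive and negative parts of $\nu$ satisfy (c).

*(c) implies (d).* Let $\nu\in\mathcal M_0$ be the difference of the two distributions, scaled so that $|\nu|(\mathbb R)=1$. It satisfies (9) by the Cauchy–Schwarz inequality. Take $L$ from Lemma 7 and put $b(x)=16L\langle x\rangle^5/\rho(x)$. Choose numbers $0<\varepsilon_N\le1/N!$ so small that
$$\Psi(y)=\sum_{N\ge0}\varepsilon_Ny^N\quad\text{satisfies}\quad\int\Psi(b(x))\,d|\nu|(x)<\infty.$$

Let $\mathcal J$ be the family of open dyadic intervals of length at most $1$ that are disjoint from $A$. Fix a smooth probability density $\phi$ with compact support in $(0,1)$. For $J\in\mathcal J$ with left endpoint $x_J$, and for a real polynomial $P$, put
$$\phi_J(x)=\frac1{|J|}\phi\Bigl(\frac{x-x_J}{|J|}\Bigr),\qquad\tau_J=\frac{\langle x_J\rangle}{|J|},\qquad P_J=\frac1{\Psi(\tau_J)}\int P\phi_J\,dx.$$
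Only finitely many $J$ have $\tau_J$ below a given bound, and $|\int P\phi_J\,dx|\le C_P\tau_J^{\deg P}$. Hence the family $(P_J)$ belongs to $c_0(\mathcal J)$. Write $\|P\|_*=\sup_J|P_J|$.

Suppose that $\rho(x)>0$ and $|P(x)|>\|P\|/2$. Apply Lemma 7(b) with $r=\rho(x)/2$. The resulting interval misses $A$ and contains a dyadic interval $J$ of at least a quarter of its length. Thus $J\in\mathcal J$ and $\tau_J\le b(x)$. Since $P$ has constant sign on $J$, we get $|P(x)|\le4|\int P\phi_J|$. It follows that
$$|P(x)|\le\tfrac12\|P\|+4\|P\|_*\Psi(b(x))\quad\text{for }|\nu|\text{-almost every }x.$$
Integration gives $\|P\|\le C\|P\|_*$.

Fix $a\in A$. By Lemma 7(a), $|P(a)|\le C\|P\|_*$. The Hahn–Banach theorem in $c_0(\mathcal J)$ now provides real numbers $c_J$ such that
$$\sum_J|c_J|\Psi(\tau_J)<\infty,\qquad P(a)=\sum_Jc_J\int P\phi_J\,dx\quad\text{for all }P.$$
Each Schwartz seminorm of $\phi_J$ is at most a constant times a power of $\tau_J$. Hence $v_1=\sum_Jc_J\phi_J$ is a Schwartz function. It vanishes on $A$ and satisfies $\int Pv_1\,dx=P(a)$, and in particular $\int v_1\,dx=1$. The function $v(x)=(x-a)v_1(x)$ satisfies (d).

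*(d) implies (a).* Apply Lemma 3(b) with an integer $c>n+3$. By (5), the resulting nonzero $\mu\in\mathcal M_0$ satisfies
$$\cos(s\pi/2)\int|x-a|^sd\mu(x)=\pi a^cv(a)=0,\qquad a\in A.$$
Since $\cos(s\pi/2)\ne0$, the normalized positive and negative parts of $\mu$ show that $A$ is not $s$-determining. ∎

**Proof of Theorem 2.** Put $B=A\cup(-\infty,0]$.

Suppose that $A$ is not $s$-determining for $\mathcal P_+$. If $A$ is bounded, then $B$ is bounded above and satisfies Theorem 1(b) by Lemma 5. Otherwise Lemma 1 gives a nonzero $\mu\in\mathcal M_0$, carried by $[0,\infty)$, with $\int|x-a|^sd\mu(x)=0$ on $A$. By (5) and (6), $F_\mu$ takes values in $i\mathbb R$ on $A$ and in $e^{is\pi/2}\mathbb R$ on $(-\infty,0]$. Choose $c\ge1$ such that $c+(s+1)/2$ is an integer. Then $iz^cF_\mu$ is a nonzero member of $\mathcal A$ that is real on $B$, and Lemma 5 applies. In either case, Theorem 1 shows that $B$ is not $s$-determining for $\mathcal P$.

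Conversely, suppose that $B$ is not $s$-determining for $\mathcal P$. Take $v$ as in Theorem 1(d), vanishing on $B$. Apply Lemma 3(b) with $c>n+3$ such that $c+(1-s)/2$ is an integer. The function $F_0$ is purely imaginary on $B$. Hence $F_\mu(x)=x^cF_0(x)$ takes values in $i\mathbb R$ on $A$ and in $e^{is\pi/2}\mathbb R$ on $(-\infty,0]$. By (5) and (6),
$$\int|x-a|^sd\mu(x)=0\quad(a\in A),\qquad\int_{x<a}(a-x)^sd\mu(x)=0\quad(a\le0).$$
Fix $y\le0$, multiply the second identity by $(y-a)^{n-s}$, and integrate over $a<y$. The beta integral gives $\int_{x<y}(y-x)^{n+1}d\mu(x)=0$. Differentiating $n+2$ times in the sense of distributions shows that $\mu$ vanishes on $(-\infty,0)$. Its normalized positive and negative parts therefore belong to $\mathcal P_+$, and $A$ does not distinguish them. ∎

**Proof of Theorem 3.** In the case of the line, put $\kappa=1$ and $B=\{\pm a_k\}$. In the case of the half-line, put $\kappa=1/2$ and $B=\{a_k\}\cup(-\infty,0]$. Write $\rho=\rho_B$. By Theorems 1 and 2, we have to compare condition (b) of Theorem 1 for $B$ with
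$$\sum_k\frac1{k\,a_k^\kappa}<\infty.\tag{10}$$

First assume (10). On the line take $Z=T_i$. On the half-line take $Z=T_\zeta^2$ with $\zeta=e^{i\pi/4}$. Both are admissible by (3); in the second case,
$${\bf E}\log|T_\zeta^2-t|\ge\log|\zeta-\sqrt t|+\log|\zeta+\sqrt t|=\log|i-t|.$$
In both cases the density of $Z$ is $O(|x|^{-1/2})$ for $|x|\le1$ and $O(|x|^{-1-\kappa})$ for $|x|\ge1$. The event $|Z|\le1$ makes a finite contribution to ${\bf E}\log(1/\rho(Z))$, since only finitely many logarithmic singularities are involved.

For $j\ge0$, let $N_j$ be the number of $a_k\le2^{j+2}$. For $y\ge0$, the set of $x\in[2^j,2^{j+1}]$ with $\rho(x)<e^{-y}$ has measure at most $\min\{2^j,2N_je^{-y}\}$. Integrating in $y$, we get
$$\int_{2^j}^{2^{j+1}}\log\frac1{\rho(x)}\,dx\le2^j\bigl(1+\log^+(2N_j)\bigr)\le2^j\Bigl(2+\sum_{k\le N_j}\frac1k\Bigr).$$
Therefore, using symmetry in the case of the line,
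$${\bf E}\log\frac1{\rho(Z)}\le C+C\sum_{j\ge0}2^{-j\kappa}\sum_{k\le N_j}\frac1k\le C+C\sum_k\frac1{k\,a_k^\kappa}<\infty.$$
This proves parts (a) and (b).

For part (c), assume concavity for $k\ge k_0$, and let $Z$ satisfy Theorem 1(b) for $B$. We shall deduce (10). Define $W=0$ on $[0,a_{k_0}]$ and $W(a_k)=\log(k/k_0)$ for $k\ge k_0$, with linear interpolation in $\log x$. Then $W$ is convex in $\log x$, so
$$W(x)=\int\log^+(x/R)\,d\Lambda(R)$$
for a positive measure $\Lambda$ on $[a_{k_0},\infty)$. Concavity also gives $\log(a_{k+1}/a_k)\le C/k$, and hence $a_{k+1}-a_k\le Ca_k/k$. Thus $\rho(x)\le C\langle x\rangle e^{-W(|x|)}$ on $\mathbb R$, and so ${\bf E}W(|Z|)<\infty$.

Recall that the average of $\log|z-t|$ over the arcsine law on $[t_1,t_2]$ equals $\log((t_2-t_1)/4)+g(z)$, where the Green function $g\ge0$ is given by
$$\cosh g(z)=\frac{|z-t_1|+|z-t_2|}{t_2-t_1}.$$
Averaging (2) therefore yields ${\bf E}g(Z)\ge g(i)$.

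On the line use the interval $[-2R,2R]$, for which $\sinh g(i)=1/(2R)$. On the half-line, where $Z>0$ almost surely, use $[0,4R]$, for which $\cosh g(i)\ge1+1/(4R)$. In both cases $g(Z)\le\log^+(|Z|/R)$. Hence, for some $c_0>0$,
$${\bf E}\log^+(|Z|/R)\ge c_0R^{-\kappa},\qquad R\ge a_{k_0}.$$
It follows that
$$\kappa^2\int_0^\infty\frac{W(x)}{x^{1+\kappa}}\,dx=\int R^{-\kappa}d\Lambda(R)\le c_0^{-1}{\bf E}W(|Z|)<\infty.$$
Since $W(x)\ge\sum_{k>k_0,\ a_k\le x}1/k$, this gives (10). ∎

**Proof of Theorem 4.** Put $\ell_j=2^{-\beta j^2}$, $I_j=(2^j-\ell_j,2^j+\ell_j)$ and $\rho=\rho_{A_\beta}$.

Let $\beta<1/2$. Let $K_j$ be the closed middle half of $I_j$, and put
$$K=\bigcup_{j\ge1}K_j,\qquad V(z)=-\sum_{k\ge1}\frac1{\ell_k}\int_{K_k}\log_2|1-z/t|\,dt.$$
The function $V$ is finite and continuous on $\mathbb C$, and harmonic off $K$.

Suppose $2^{j-1/2}\le|z|<2^{j+1/2}$ with $j$ large. In the sum, the $k$th term is $j-k+O(1)$ for $k<j$, and the terms with $k>j$ add up to $O(1)$. The $j$th term is at least $\log_2\ell_j-j-C$. Hence
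$$V(z)\le-(\tfrac12-\beta)j^2+Cj.$$
In particular $V(z)/\log|z|\to-\infty$. Since $\rho\ge\ell_j/2$ on $K_j$, inequality (7) holds for small $\gamma>0$. By Lemma 4 and Theorem 1, $A_\beta$ is not determining.

Now let $\beta\ge1/2$. Put $\Pi_m(z)=\prod_{k=1}^m(1-z/2^k)$ and $\Pi=\lim_m\Pi_m$. On $I_j$, the modulus of the $k$th factor is at most $2^{j-k}$ for $k<j$, at most $\ell_j$ for $k=j$, and at most $1$ for $k>j$. Therefore
$$|\Pi_m|\le2^{j^2/2}\le1/\rho\quad\text{and}\quad|\Pi|\le1\quad\text{on }I_j.$$

Suppose that Theorem 1(c) holds, and let $\nu\ne0$ be the difference of the two distributions. It is carried by $\bigcup_jI_j$. Apply (8) to $P=\Pi_m^N$ and let $m\to\infty$. Since $\rho^{-N}$ is $|\nu|$-integrable, dominated convergence gives
$$|\Pi(iy)|^N\,|S_\nu(iy)|\le|\nu|(\mathbb R)/y,\qquad y>0,\ N\ge1.$$
But $|\Pi(iy)|>1$, so $S_\nu(iy)=0$ for all $y>0$. Thus $\nu=0$, a contradiction. Hence $A_\beta$ is determining. ∎

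## 5. Remarks

**Remark 1.** Neither standing assumption in Theorem 1 can be dropped. Suppose that $A$ misses an open interval, and let $\phi\not\equiv0$ be a real smooth function with compact support in that interval.

If $s$ is an odd integer, then $f=\phi^{(s+1)}$ satisfies $\int f\,dx=0$ and $\int|x-a|^sf(x)\,dx=2\,s!\,\phi(a)$. So $A$ fails even for distributions with compact support.

If $s$ is not an integer and $s\le r<\infty$, take $v=\phi^{(m)}$ with $m>r+1$, and define $f$ by $\hat f(t)=\Gamma(-s)|t|^{s+1}\hat v(t)$. The derivatives of $\hat f$ of orders $0,\ldots,m$ are continuous, integrable, and zero at $0$. Thus $f=O(\langle x\rangle^{-m})$, and its moments of orders $0,\ldots,n$ vanish. Lemma 2 gives
$$\cos(s\pi/2)\int|x-a|^sf(x)\,dx=\pi v(a).$$
So $A$ fails for the class of distributions with finite $r$th absolute moment.

In both situations dense sets do work, by Hall's theorem and the continuity of (1).

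**Remark 2.** Taking a Cauchy variable in Theorem 1(b) shows that $A$ is not determining for $\mathcal P$ if
$$\int\frac{\log\rho_A(x)}{1+x^2}\,dx>-\infty.$$
This is Krein's condition for moment indeterminacy, with $\rho_A$ in place of a density. It is not necessary for failure: the integral diverges for every set in Theorem 4.

In general, the proof shows that the law of $Z$ can be taken to be the harmonic measure at $i$ of a closed subset of $\mathbb R$. Logarithmic integrals over closed subsets of the line have been used in weighted approximation and in the moment problem by Benedicks (1981), Koosis (1988, Section VIII A), Pedersen (1998), and Borichev and Sodin (2001). The last paper gives an exact criterion for density of polynomials on a prescribed union of intervals whose lengths decay at most polynomially, and shows that this criterion fails without the restriction on lengths. In Theorem 1 the closed set is constructed in the course of the proof, and the gaps of $A$ are arbitrary.

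**Remark 3.** Several devices used above have classical sources.

- Lemma 6 says that an admissible law is a Jensen measure for polynomials.
- Lemma 7(a) is a weak form of the standard growth estimate in Bernstein's approximation problem (Koosis 1988, Chapter VI).
- The passage from (c) to (d) is in the spirit of the perturbation results of Borichev and Sodin (2011).
- The factor $e^{-H}$ in Lemma 5 was suggested by the correction of almost analytic functions in the proof of Volberg's theorem (Koosis 1988, Section VII D).

Finally, Corollary 1 is analogous to the theorem of Carleson (1952) that the boundary zero sets of Hölder continuous analytic functions in the disc do not depend on the Hölder exponent.

## References

Benedicks, M. (1981). Weighted polynomial approximation on subsets of the real line. Preprint 1981:11, Uppsala University.

Borichev, A. and Sodin, M. (2001). Krein's entire functions and the Bernstein approximation problem. *Illinois J. Math.*, **45**, 167–185.

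Borichev, A. and Sodin, M. (2011). Weighted exponential approximation and non-classical orthogonal spectral measures. *Adv. Math.*, **226**, 2503–2545.

Carleson, L. (1952). Sets of uniqueness for functions regular in the unit circle. *Acta Math.*, **87**, 325–345.

Hall, P. (1983). A distribution is completely determined by its translated moments. *Z. Wahrsch. Verw. Gebiete*, **62**, 355–359.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press, Cambridge.

Lin, G. D. and Hu, C.-Y. (2018). Absolute moments in terms of characteristic functions. arXiv:1809.07460.

Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. *Probab. Theory Related Fields*, **92**, 137–149.

Motta, R. (2026). Uniqueness and non-uniqueness pairs for the fractional Laplacian. arXiv:2604.12997.

Pedersen, H. L. (1998). On Krein's theorem for indeterminacy of the classical moment problem. *J. Approx. Theory*, **95**, 90–100.

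Rudin, W. (1976). $L^p$-isometries and equimeasurability. *Indiana Univ. Math. J.*, **25**, 215–228.
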